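# The Number of Local Minima in Discrete-Time Optimal Covariance Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering the state covariance of a discrete-time linear stochastic system to a prescribed value at minimum quadratic cost is known to have a unique solution when the state matrices are invertible and two controllability conditions hold. We determine how far this uniqueness is from extending to local optimality in the feedback gains. Under the same assumptions, for every fixed state dimension $n$, the largest number of strict local minimizers of a time-varying problem with horizon $N$ is $\Theta(N^{n(n+1)/2})$. The lower bound holds for a fully actuated integrator, with time-varying weights and noise, that reaches its target with no control at all. For even $n$, two time steps already allow $2^{n/2-1}$ non-global local minimizers. We also show that a local minimizer is non-global exactly when its closed loop reverses orientation relative to the open loop, and that this reversal can occur at only one time step.

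**Index Terms.** Covariance steering, local minima, policy optimization, Riccati difference equation.

## I. Introduction

Covariance control treats the covariance of the state as a design specification. It began as a steady-state theory [1] and was later developed over finite horizons, in continuous time [2] and in discrete time [3], [4].

For discrete-time systems with an exact terminal covariance, Liu, Rapakoulias, and Tsiotras [5] proved that the optimal control exists, is unique, and is a state feedback. They characterized it by coupled Riccati and Lyapunov equations together with a positivity condition. They computed it by Newton's method and by a lossless semi-definite program (SDP), and found Newton's method to be sensitive to its starting point. Related exact SDPs appear in [6], [7], and the reachable covariances are described in [8].

A unique optimum and an exact convex reformulation suggest that local optimization of the feedback gains should succeed too. Non-global local minima are absent from the linear-quadratic regulator [9], [10] and from full-order linear-quadratic-Gaussian control [11]. For covariance steering with a terminal *inequality*, a quadratic cost, and no chance constraints, Kumagai and Oguri [12] obtain global optimality from a local method. For a Wasserstein terminal penalty, a sufficient condition for convexity is given in [13].

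Other problems with hidden convexity do have non-global local minima, but very few. The trust-region subproblem has at most one, by a theorem of Martínez [14]; see [15] for extensions. The orthogonal Procrustes problem, which underlies the noise-free solution in [3], generically has one local minimum on each of the two components of the orthogonal group [16]. We are not aware of a count of the local minima for the problem of [5].

This paper shows that uniqueness for that problem does not extend to local optimality, and gives the exact order of the failure for each fixed $n$. The worst-case number of strict local minimizers is $\Theta(N^{n(n+1)/2})$ (Theorem 1), which is the order of the algebraic upper bound on *all* isolated critical points. Nevertheless, the sign of one determinant decides whether a local minimizer is global (Theorem 2). The number of local minimizers can also be exponential in $n$ when $N=2$ (Theorem 3).

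The main difficulty is the lower bound. For fixed $n$, the examples have only $O(N)$ parameters, and their Gramians must be ordered in time. We overcome this by an induction on the dimension that gains a factor of order $N$ for each independent entry of the terminal Lagrange multiplier.

Section II states the problem. Section III gives the main results and proves the structural statement and the upper bound. Section IV constructs the examples, and Section V works out a scalar instance. Three lemmas are proved in the Appendices.

## II. Problem Formulation

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad k=0,\dots,N-1, \tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$, and $w_k$ is white noise with identity covariance, independent of $x_0$. The means can be steered separately [5], so we take them to be zero. The initial and target covariances satisfy $\bar\Sigma_0\succ0$ and $\bar\Sigma_N\succ D_{N-1}D_{N-1}^{\mathsf T}$. Put $W_0=\bar\Sigma_0$ and $W_{k+1}=D_kD_k^{\mathsf T}$.

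Let $\Phi_A(k,i)=A_{k-1}\cdots A_i$, with $\Phi_A(k,k)=I$, and let
$$G(N,k)=\sum_{i=k}^{N-1}\Phi_A(N,i+1)B_iB_i^{\mathsf T}\Phi_A(N,i+1)^{\mathsf T}.$$
We use the three assumptions of [5].

**Assumption 1.** Every $A_k$ is invertible.

**Assumption 2.** $G(N,0)\succ0$.

**Assumption 3.** $\operatorname{range}\Phi_A(N,k)D_{k-1}\subseteq\operatorname{range}G(N,k)$ for $1\le k\le N-1$.

Under the feedback $u_k=K_kx_k$, write $K=(K_0,\dots,K_{N-1})$ and $\bar A_k=A_k+B_kK_k$. The covariances $\Sigma_k=\Sigma_k(K)$ obey
$$\Sigma_0=W_0,\qquad \Sigma_{k+1}=\bar A_k\Sigma_k\bar A_k^{\mathsf T}+W_{k+1}. \tag{2}$$

**Covariance Steering Problem in the Gains:** Given $Q_k\succeq0$ and $R_k\succ0$,
$$\min_K\ J(K)=\sum_{k=0}^{N-1}\operatorname{tr}\big((Q_k+K_k^{\mathsf T}R_kK_k)\Sigma_k\big)\quad\text{subject to}\quad\Sigma_N=\bar\Sigma_N. \tag{3}$$

By [5, Theorem 1], problem (3) has a unique global minimizer. Any other local minimizer is called *spurious*. The feasible set is a smooth manifold, by Lemma 1 below. A local minimizer is *nondegenerate* if the Hessian of $J$ on this manifold is positive definite. Such a minimizer is strict and persists under small changes of the data.

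Throughout, $d=n(n+1)/2$. We write $\mathbb S^r$ and $\mathbb S^r_{++}$ for the symmetric and the positive definite $r\times r$ matrices, and $\mathbf e_i$ for the coordinate vectors. The *index* of a quadratic form is its number of negative eigenvalues. The index of a critical point is that of its Hessian.

An *integrator instance* is one with
$$A_k=B_k=I_n,\qquad Q_k=0,\qquad W_k\succ0,\qquad \bar\Sigma_N=W_0+\dots+W_N.$$
It satisfies Assumptions 1–3. Its global minimizer is $K=0$, with cost zero.

## III. Number and Structure of the Local Minimizers

Our main result gives matching orders of growth in the horizon.

**Theorem 1.** Let $n,N\ge1$.

(i) Under Assumptions 1–3, problem (3) has at most $(4nN)^d$ strict local minimizers.

(ii) If $N\ge5d$, some integrator instance has at least
$$\Big(2\Big\lfloor \frac N{5d}\Big\rfloor\Big)^d\ \ge\ \Big(\frac N{5d}\Big)^d$$
nondegenerate spurious local minimizers.

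Hence, for fixed $n$, the largest possible number of strict local minimizers is $\Theta(N^{n(n+1)/2})$.

All spurious local minimizers have the same structure.

**Theorem 2.** Under Assumptions 1–3, let $K$ be a local minimizer of (3). Then every $\bar A_k$ is invertible, and one of the following holds.

(i) $\det\bar A_k/\det A_k>0$ for all $k$, and $K$ is globally optimal.

(ii) $\det\bar A_j/\det A_j<0$ for exactly one $j$. A rank-one change of $K_j$, which multiplies $\bar A_j$ by a reflection, leaves every $\Sigma_k$ unchanged and strictly decreases $J$.

In particular, $K$ is globally optimal if and only if $\det\Phi_{\bar A}(N,0)\det\Phi_A(N,0)>0$.

Exponential growth in the dimension does not need a long horizon.

**Theorem 3.** For every even $n\ge2$, some integrator instance with $N=2$ has at least $2^{n/2-1}$ nondegenerate spurious local minimizers.

We first describe the critical points of (3), which gives Theorem 2 and the upper bound. We then reduce both lower bounds to a question about a rational function of one symmetric matrix.

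### A. Critical Points

By (2), the derivative of $K\mapsto\Sigma_N(K)$ is
$$\mathcal D[\Delta]=\sum_{k=0}^{N-1}\Phi_{\bar A}(N,k+1)B_k\Delta_k\Sigma_k\Phi_{\bar A}(N,k)^{\mathsf T}+(\text{transpose}). \tag{4}$$

**Lemma 1.** Under Assumptions 1–3, $\mathcal D$ maps onto $\mathbb S^n$ at every feasible $K$.

The proof is in Appendix A. Thus each critical point of (3) has a unique multiplier $\Pi\in\mathbb S^n$ for the Lagrangian
$$\mathcal L(K,\Pi)=J(K)+\operatorname{tr}\big(\Pi(\Sigma_N(K)-\bar\Sigma_N)\big).$$

Starting from $\Pi_N=\Pi$, consider the Riccati recursion
$$\begin{aligned}S_k&=R_k+B_k^{\mathsf T}\Pi_{k+1}B_k,\qquad K_k=-S_k^{-1}B_k^{\mathsf T}\Pi_{k+1}A_k,\\ \Pi_k&=Q_k+K_k^{\mathsf T}R_kK_k+\bar A_k^{\mathsf T}\Pi_{k+1}\bar A_k.\end{aligned} \tag{5}$$
Call $\Pi$ *regular* if every $S_k$ is invertible. In that case, denote the gains by $K(\Pi)$, and let $\nu$ be the sum of the indices of $S_0,\dots,S_{N-1}$. The positivity condition [5, Property 1] is $\nu=0$.

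The gains satisfy $R_kK_k+B_k^{\mathsf T}\Pi_{k+1}\bar A_k=0$. This relation implies
$$A_k=(I+B_kR_k^{-1}B_k^{\mathsf T}\Pi_{k+1})\bar A_k,\qquad \det S_k\,\det\bar A_k=\det R_k\,\det A_k. \tag{6}$$
Hence all $\bar A_k$ are invertible and all $\Sigma_k\succ0$.

As in [5], completing squares gives, for $K=K(\Pi)$ and every $\Delta$,
$$\mathcal L(K+\Delta,\Pi)=g(\Pi)+\sum_{k=0}^{N-1}\operatorname{tr}\big(\Delta_k^{\mathsf T}S_k\Delta_k\,\Sigma_k(K+\Delta)\big), \tag{7}$$
where $g(\Pi)=\sum_{k=0}^N\operatorname{tr}(W_k\Pi_k)-\operatorname{tr}(\Pi\bar\Sigma_N)$. The Hessian of $\mathcal L$ in $K$ is therefore
$$\mathcal H[\Delta]=2\sum_{k=0}^{N-1}\operatorname{tr}(\Delta_k^{\mathsf T}S_k\Delta_k\Sigma_k). \tag{8}$$
It is nondegenerate and has index $n\nu$.

**Proposition 1.** Under Assumptions 1–3, a feasible $K$ is a critical point with multiplier $\Pi$ if and only if $\Pi$ is regular and $K=K(\Pi)$.

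*Proof.* Sufficiency follows from (7). For necessity, define $\Pi_k$ from the given gains by the last equation of (5). Stationarity reads
$$(R_kK_k+B_k^{\mathsf T}\Pi_{k+1}\bar A_k)\Sigma_k=0.$$
If $\Sigma_k\succ0$, the first factor vanishes and (6) holds. Then $S_k$ and $\bar A_k$ are invertible, $K_k$ is given by (5), and $\Sigma_{k+1}\succ0$. Induction from $\Sigma_0\succ0$ proves the claim. ∎

*Proof of Theorem 2.* By Proposition 1, $K=K(\Pi)$. We first show that $\nu\le1$, an analogue of the one-negative-eigenvalue property in [14].

Suppose $\nu\ge2$. Choose eigenvectors $v_1,v_2$ of $S_{k_1},S_{k_2}$ with negative eigenvalues, orthogonal if $k_1=k_2$. Since $R_{k_i}\succ0$, we have $B_{k_i}v_i\ne0$. Hence $b_i=\Phi_{\bar A}(N,k_i+1)B_{k_i}v_i\ne0$. Define nonzero vectors $a_1,a_2$ by
$$\Phi_{\bar A}(N,k_1)\Sigma_{k_1}a_1=b_2,\qquad \Phi_{\bar A}(N,k_2)\Sigma_{k_2}a_2=-b_1.$$
Let $\Delta$ be the sum of the perturbations $v_ia_i^{\mathsf T}$ at times $k_i$. The sum in (4) is then the skew-symmetric matrix $b_1b_2^{\mathsf T}-b_2b_1^{\mathsf T}$, so $\mathcal D[\Delta]=0$. However,
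$$\mathcal H[\Delta]=2\sum_{i=1}^2(v_i^{\mathsf T}S_{k_i}v_i)(a_i^{\mathsf T}\Sigma_{k_i}a_i)<0.$$
This contradicts the second-order necessary condition, which applies by Lemma 1.

If $\nu=0$, statement (i) follows from (6) and (7).

If $\nu=1$, exactly one $S_j$ has a negative eigenvalue, and (6) gives the signs in (ii). Choose $v$ with $v^{\mathsf T}S_jv<0$, and put
$$b=B_jv,\qquad M=\bar A_j\Sigma_j\bar A_j^{\mathsf T},\qquad a^{\mathsf T}=-\frac{2b^{\mathsf T}M^{-1}\bar A_j}{b^{\mathsf T}M^{-1}b}.$$
Adding $va^{\mathsf T}$ to $K_j$ replaces $\bar A_j$ by $O\bar A_j$, where
$$O=I-\frac{2bb^{\mathsf T}M^{-1}}{b^{\mathsf T}M^{-1}b}.$$
This reflection satisfies $OMO^{\mathsf T}=M$, so no covariance changes. By (7), the cost changes by $(v^{\mathsf T}S_jv)(a^{\mathsf T}\Sigma_ja)<0$. ∎

**Remark 1.** With the inequality $\Sigma_N\preceq\bar\Sigma_N$, the multiplier at a Karush–Kuhn–Tucker point is positive semi-definite. Then all $\Pi_k\succeq0$ and $\nu=0$. Our examples are therefore consistent with [12].

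### B. The Upper Bound

For any $\Pi\in\mathbb S^n$, set $X_N=I$, $\Xi_N=\Pi$, and
$$X_k=A_k^{-1}\big(X_{k+1}+B_kR_k^{-1}B_k^{\mathsf T}\Xi_{k+1}\big),\qquad \Xi_k=Q_kX_k+A_k^{\mathsf T}\Xi_{k+1}. \tag{9}$$
These matrices are affine in $\Pi$. Recursion (5) gives $\Pi_k=Q_k+A_k^{\mathsf T}\Pi_{k+1}\bar A_k$. Backward induction with this identity and (6) shows that $\Pi$ is regular exactly when every $X_k$ is invertible. In that case,
$$\Pi_k=\Xi_kX_k^{-1},\qquad \Phi_{\bar A}(N,k)=X_k^{-1}.$$
By Proposition 1, critical points correspond bijectively to regular solutions of
$$\sum_{k=0}^{N-1}X_k^{-1}W_kX_k^{-\mathsf T}=\bar\Sigma_N-W_N. \tag{10}$$
For $Q_k=0$, this equation appears in [3].

*Proof of Theorem 1(i).* Multiplying (10) by $\prod_k(\det X_k)^2$ gives polynomial equations of degree at most $2nN$ in $d$ variables. Milnor's theorem [17] states that a real algebraic set in $\mathbb R^d$ defined by equations of degree at most $D$ has at most $D(2D-1)^{d-1}$ connected components. Thus (10) has at most $(4nN)^d$ isolated regular solutions.

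By the semialgebraic Sard theorem [18], $J$ has finitely many critical values on the feasible manifold. A strict local minimizer is therefore an isolated critical point. Its multiplier is an isolated solution of (10), because $K(\Pi)$ is continuous and multipliers are unique. ∎

### C. Reduction to a Rational Function

Consider functions of $P\in\mathbb S^n$ of the form
$$F(P)=\operatorname{tr}(\Gamma P)+\sum_{k=0}^{N-1}\operatorname{tr}\big(C_k(P+E_k)^{-1}\big), \tag{11}$$
with symmetric coefficients.

**Proposition 2.** Let $C_k\succ0$ and $E_0\prec\dots\prec E_{N-1}$. Suppose $F$ has $L\ge1$ nondegenerate critical points of index $n$ at which $P+E_0$ has index one. Then some integrator instance with horizon $N$ has at least $L$ nondegenerate spurious local minimizers.

*Proof.* At a critical point,
$$\Gamma=\sum_k(P+E_k)^{-1}C_k(P+E_k)^{-1},$$
so $\Gamma\succ0$. On the region $P+E_0\succ0$, the function $F$ therefore tends to infinity both at the boundary and at infinity. Let $P^*$ minimize it there.

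For $k<N$, put $H_k=P^*+E_k$ and $G_k=H_k^{-1}$, and set $G_N=0$. Take $A_k=B_k=I$, $Q_k=0$, and
$$R_k=(G_k-G_{k+1})^{-1},\qquad W_k=G_kC_kG_k,\qquad W_N=I,\qquad \bar\Sigma_N=\Gamma+I.$$
The ordering of the $E_k$ gives $R_k\succ0$. Criticality of $P^*$ gives $\bar\Sigma_N=\sum_{k=0}^NW_k$. This is thus an integrator instance.

Put $\Pi=P-P^*$. For $k<N$, recursion (9) yields
$$\Xi_k=\Pi,\qquad X_k=G_k(P+E_k),\qquad \Pi_k=H_k-H_k(P+E_k)^{-1}H_k.$$
Hence $g(\Pi)=\text{const}-F(P)$. Differentiating $g(\Pi)=\mathcal L(K(\Pi),\Pi)$ and $\nabla_K\mathcal L(K(\Pi),\Pi)=0$ gives
$$\nabla F=\bar\Sigma_N-\Sigma_N(K(\Pi)),\qquad \nabla^2F=\mathcal D\mathcal H^{-1}\mathcal D^*. \tag{12}$$
So the $L$ critical points of $F$ give $L$ distinct critical points of (3).

Next we compute $\nu$. For the deterministic system $x_{k+1}=x_k+u_k$ with $x_0=0$,
$$\sum_ku_k^{\mathsf T}R_ku_k+x_N^{\mathsf T}\Pi x_N=\sum_k(u_k-K_kx_k)^{\mathsf T}S_k(u_k-K_kx_k).$$
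The map $(u_k)\mapsto(u_k-K_kx_k)$ is invertible, so this form has index $\nu$. Write $u_k=R_k^{-1}H_0x_N+\tilde u_k$, where $\sum_k\tilde u_k=0$. The left side becomes
$$\sum_k\tilde u_k^{\mathsf T}R_k\tilde u_k+x_N^{\mathsf T}(P+E_0)x_N.$$
Thus $\nu=1$ at each of the $L$ points, and $\mathcal H$ has index $n$.

Since $\nabla^2F$ is invertible, the spaces $\ker\mathcal D$ and $\operatorname{range}(\mathcal H^{-1}\mathcal D^*)$ are complementary. They are also $\mathcal H$-orthogonal. By (12), the second space accounts for all $n$ negative directions of the nondegenerate form $\mathcal H$. Hence $\mathcal H$ is positive definite on $\ker\mathcal D$. Each of the $L$ points is a nondegenerate local minimizer, and it is spurious by (6) and Theorem 2. ∎

**Remark 2.** Each of these minimizers solves the coupled Riccati and Lyapunov equations of [5]. The uniqueness proved there for these equations concerns solutions with all $S_k\succ0$. Without that restriction, our proofs show that the worst-case number of isolated real solutions is also $\Theta(N^d)$ for fixed $n$.

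## IV. Construction of the Examples

### A. Pole Sums and Traps

Fix an integer $m\ge1$, and put $d_r=r(r+1)/2$ and $\ell_r=r+4md_r$. A *pole sum of length $\ell$* on $\mathbb S^r$ is a function of the form (11) with $\ell$ inverse terms, an arbitrary symmetric $\Gamma$, weights $C_k\succeq0$, and *poles* $0\preceq E_0\preceq\dots\preceq E_{\ell-1}$.

We track critical points with a notion that is stable under uniform approximation. Let $\Psi(a,z)$ be continuous on a product $\mathcal A\times\mathcal Z$ of nonempty compact subsets of Euclidean spaces, and let $V(a)=\min_{z\in\mathcal Z}\Psi(a,z)$. The pair $(\mathcal A,\mathcal Z)$ is a *trap with margin $\delta>0$* if
$$\Psi(a,z)\ge V(a)+\delta\ \text{ on }\mathcal A\times\partial\mathcal Z,\qquad V(a)\le\max_{\mathcal A}V-\delta\ \text{ on }\partial\mathcal A.$$
Zero-dimensional spaces are allowed and have empty boundary. Three facts follow directly from the definition.

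- **(T1)** If $\Psi$ is changed by a constant plus a function bounded by $\delta/4$, the pair remains a trap, with margin $\delta/2$.
- **(T2)** A product of traps for $\Psi_1$ and $\Psi_2$ is a trap for $\Psi_1(a_1,z_1)+\Psi_2(a_2,z_2)$, with the smaller of the two margins.
- **(T3)** Traps are preserved by homeomorphic changes of coordinates in $a$ and in $z$ separately.

The induction establishes the following statement.

**Property $\mathsf H(r)$.** There are a pole sum $f$ on $\mathbb S^r$ of length at most $\ell_r$ and polynomials $b_1,\dots,b_r$ of degree at most three such that
$$\Psi(a,Y)=f(Y)+\sum_{i=1}^r\big(b_i(a_i)-a_iY_{ii}\big) \tag{13}$$
has $(2m)^{d_r}$ traps $(\mathcal A,\mathcal Y)$. The sets $\mathcal A$ are pairwise disjoint boxes in $\mathbb R^r$, and $\mathcal Y\subset\mathbb S^r_{++}$.

Property $\mathsf H(0)$ holds trivially. To raise the dimension, we use the coordinates
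$$P(\theta,\mu,Y)=\begin{bmatrix}Y+\mu\theta\theta^{\mathsf T}&\mu\theta\\ \mu\theta^{\mathsf T}&\mu\end{bmatrix},\qquad \theta\in\mathbb R^r,\quad \mu\ne0,\quad Y\in\mathbb S^r. \tag{14}$$
Let $U_\theta=[\,I_r\ \ {-\theta}\,]^{\mathsf T}$, and write $E_\theta=U_\theta^{\mathsf T}EU_\theta$ for $E\in\mathbb S^{r+1}$. Congruence by $[\,U_\theta\ \ \mathbf e_{r+1}]$ takes $P$ to $\operatorname{diag}(Y,\mu)$. For fixed $E\succeq0$, block inversion therefore gives
$$(P+E)^{-1}\to U_\theta(Y+E_\theta)^{-1}U_\theta^{\mathsf T}\qquad\text{as }|\mu|\to\infty, \tag{15}$$
uniformly on compact subsets of $\mathbb R^r\times\mathbb S^r_{++}$.

The next lemma replaces each parameter $a_i$ by an oscillating function of $\theta_i$, and realizes the result by ordered poles. Multiplying oscillations by composition is a familiar device, used for instance in [19].

**Lemma 2.** Suppose $\mathsf H(r)$ holds. Then there are $\kappa>0$, a pole sum $f^+$ on $\mathbb S^{r+1}$ of positive length at most $\ell_r+1+4mr$, and a continuous function $\Psi^+$ such that
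$$f^+(P(\theta,\mu,Y))-\kappa\mu|\theta|^2\to\Psi^+(\theta,Y)\qquad\text{as }|\mu|\to\infty, \tag{16}$$
uniformly on compact subsets of $\mathbb R^r\times\mathbb S^r_{++}$. Moreover, $\Psi^+$ has $(2m)^{d_r+r}$ traps $(\Theta,\mathcal Y)$, with pairwise disjoint boxes $\Theta$ and with $\mathcal Y\subset\mathbb S^r_{++}$.

A further factor $2m$ comes from the variable $\mu$, even when it is confined to an arbitrarily short interval.

**Lemma 3.** Let $\zeta_*\ge0$ and $\delta>0$, and let $\mathcal I\subset(0,\infty)$ be a compact interval with nonempty interior. There are a cubic polynomial $b$ and a function
$$h(\mu)=\sigma\mu+\sum_{j=1}^{4m}\frac{c_j}{\mu+\zeta_j},\qquad c_j\ge0,\quad\zeta_j>\zeta_*,$$
such that $h(\mu)-a\mu+b(a)$ has $2m$ traps $(\mathcal A,\mathcal I)$ with margin $\delta$ and pairwise disjoint intervals $\mathcal A$.

Lemmas 2 and 3 are proved in Appendices B and C.

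We also need a way to append scalar terms to $f^+$. Let $E=\operatorname{diag}(tI_r,\zeta)$, and let $\hat P$ be the leading $r\times r$ block of $P$. On a compact set where $\mu+\zeta\ne0$, for large $t$, the leading block of $(P+E)^{-1}$ is
$$\Big(tI+\hat P-\frac{\mu^2\theta\theta^{\mathsf T}}{\mu+\zeta}\Big)^{-1}\succ0. \tag{17}$$
As $t\to\infty$, uniformly on that set,
$$\begin{aligned}\operatorname{tr}\big(\operatorname{diag}(0,1)(P+E)^{-1}\big)&\to\frac1{\mu+\zeta},\\ \operatorname{tr}\big(\operatorname{diag}(t^2I,0)(P+E)^{-1}\big)-rt+\operatorname{tr}\hat P&\to\frac{\mu^2|\theta|^2}{\mu+\zeta}.\end{aligned} \tag{18}$$
Let $\zeta_*$ be the largest spectral norm of a pole of $f^+$. Poles of this form with $\zeta>\zeta_*$ and a common $t>\zeta_*$ can be appended in increasing order of $\zeta$. The result is again a pole sum.

### B. The Induction

**Proposition 3.** Property $\mathsf H(r)$ holds for all $r\ge0$.

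*Proof.* Assume $\mathsf H(r)$ and apply Lemma 2. Let $\delta$ be a common margin of the traps of $\Psi^+$. Let $\mathcal B\subset\mathbb R^r$ be a closed ball containing all boxes $\Theta$ in its interior. Define
$$\Psi^1(a;\theta,Y)=\Psi^+(\theta,Y)+\kappa\mu_*|\theta-a|^2.$$
As $\mu_*\to\infty$, its minimum over $\theta\in\mathcal B$ tends to $\Psi^+(a,Y)$, and its values for $\theta\in\partial\mathcal B$ tend to infinity. Both limits are uniform for $(a,Y)\in\Theta\times\mathcal Y$. Thus, for large $\mu_*$, each $(\Theta,\mathcal B\times\mathcal Y)$ is a trap for $\Psi^1$ with margin $\delta/2$.

Fix such a $\mu_*>2$, large enough that the error in (16) is below $\delta/32$ on all sets $\mathcal B\times\mathcal Y$ whenever $\mu\ge\mu_*-1$.

For $0<\varepsilon<1$, put $v_i=\mathbf e_{r+1}+\varepsilon\mathbf e_i$ for $i\le r$, and $v_{r+1}=\mathbf e_{r+1}$. Let $\mathcal I=[\mu_*-\varepsilon^2,\mu_*+\varepsilon^2]$. For $i\le r$,
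$$v_i^{\mathsf T}Pv_i=\mu+2\varepsilon\mu\theta_i+\varepsilon^2P_{ii}.$$
Hence $(v_i^{\mathsf T}Pv_i-\mu_*)/\varepsilon=2\mu_*\theta_i+O(\varepsilon)$ on our compact sets when $\mu\in\mathcal I$. Fix $\varepsilon$ so small that
$$f^+(P)+\kappa\sum_{i=1}^r\Big(\mu_*a_i^2-a_i\frac{v_i^{\mathsf T}Pv_i-\mu_*}{\varepsilon}\Big) \tag{19}$$
differs from $\Psi^1$ by less than $\delta/16$ there.

Apply Lemma 3 to $\zeta_*$, $\delta$, and $\mathcal I$, and add $h(\mu)-a_{r+1}\mu+b(a_{r+1})$ to (19). Using (18), replace the $4m$ fractions in $h$ by appended matrix terms, with total error below $\delta/32$.

By (T1) and (T2), all pairs $(\Theta\times\mathcal A,\ \mathcal B\times\mathcal I\times\mathcal Y)$ are traps for the resulting function. Their number is $(2m)^{d_r+r+1}=(2m)^{d_{r+1}}$. The pole sum has length at most $\ell_r+1+4mr+4m=\ell_{r+1}$.

It remains to restore the form (13). The coordinates (14) map $\mathbb R^r\times(0,\infty)\times\mathbb S^r_{++}$ homeomorphically onto $\mathbb S^{r+1}_{++}$. Congruence by the invertible matrix $[v_1\ \cdots\ v_{r+1}]$ preserves pole sums and turns the quantities $v_i^{\mathsf T}Pv_i$ into diagonal entries. Rescaling $a_1,\dots,a_r$ by $\kappa/\varepsilon$ and using (T3) gives $\mathsf H(r+1)$. ∎

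### C. Long Horizons

The last step of the construction takes $\mu$ negative. This supplies the negative eigenvalue required by Proposition 2.

*Proof of Theorem 1(ii).* Let $m=\lfloor N/(5d)\rfloor$ and $r=n-1$. Apply Lemma 2, which is possible by Proposition 3. Let $\delta$ be a common margin of the traps $(\Theta,\mathcal Y)$.

*Step 1: a scalar function with $2m$ peaks.* Put
$$\chi(\lambda)=\lambda+\frac1{10}\sum_{j=0}^{2m}\frac1{\lambda+j}.$$
Consider an interval $(-j,-j+1)$ with $1\le j\le2m$. At its midpoint, $\chi'\ge1-\pi^2/10>0$. At its right endpoint, $\chi\to-\infty$. It therefore contains a compact interval $\mathcal I_j$ on which the maximum of $\chi$ exceeds both endpoint values. Choose $\Lambda>0$ so that all these gaps for $\Lambda\chi$ are at least $\delta$.

By (T2), the function
$$\Psi^+(\theta,Y)+\Lambda\chi(\lambda) \tag{20}$$
has $(2m)^d$ traps $(\Theta\times\mathcal I_j,\mathcal Y)$ with margin $\delta$.

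*Step 2: realization by a pole sum.* Set $\mu=-\mu_*+\eta\lambda$, where $\mu_*>\max(2,\zeta_*)$ and $0<\eta<1/(2m)$. Consider
$$f^+(P)+\frac{\kappa\mu^2|\theta|^2}{\mu+2\mu_*}+\Lambda\chi\Big(\frac{\mu+\mu_*}{\eta}\Big). \tag{21}$$
First fix $\mu_*$ so large that the error in (16) is below $\delta/16$ on the traps. By (15), we can also require that $(P+E)^{-1}$ exists and has a positive definite leading $r\times r$ block, for every pole $E$ of $f^+$. We impose this on all sets $\Theta\times\mathcal I_j\times\operatorname{conv}\mathcal Y$.

The second term of (21) nearly cancels the quadratic term in (16):
$$\kappa\mu|\theta|^2+\frac{\kappa\mu^2|\theta|^2}{\mu+2\mu_*}=\frac{2\kappa\mu\eta\lambda|\theta|^2}{\mu+2\mu_*}.$$
Fix $\eta$ so small that this is below $\delta/16$ in absolute value.

Finally, use (18), with $\zeta=\mu_*+\eta j$ for $0\le j\le 2m$ and with $\zeta=2\mu_*$. It approximates (21), up to a constant and within $\delta/16$, by a pole sum $F$. The length of $F$ is at most
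$$\ell_{n-1}+1+4m(n-1)+2m+2\le\ell_n\le5md\le N.$$
This pole sum has three properties.

- By (T1), it has all the traps of (20).
- By the choice of $\mu_*$ and by (17), every $(P+E_k)^{-1}$ exists and has a positive definite leading $r\times r$ block on the sets $\Theta\times\mathcal I_j\times\operatorname{conv}\mathcal Y$.
- On these sets, $P+E_0$ has index one. Indeed, it is positive definite on the range of $U_\theta$, and its last diagonal entry is at most $-\mu_*+\zeta_*<0$.

*Step 3: perturbation.* Pad $F$ to length $N$ by repeating its last pole with zero weight. Replace $E_k$ by $E_k+k\varepsilon I$ and $C_k$ by $C_k+\varepsilon I$, with $\varepsilon>0$. By Sard's theorem, replace $\Gamma$ by a nearby regular value of the map
$$P\mapsto\sum_k(P+E_k)^{-1}C_k(P+E_k)^{-1}.$$
For small enough changes, the three properties persist by compactness. Now the poles increase strictly, the weights are positive definite, and every critical point of $F$ is nondegenerate.

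*Step 4: one critical point in each trap.* Write $T_k=(P+E_k)^{-1}$ and $\hat\Delta=\operatorname{diag}(\Delta,0)$. The second derivative of $F$ with respect to $Y$ in a direction $\Delta\ne0$ is
$$2\sum_k\operatorname{tr}\big((T_kC_kT_k)(\hat\Delta T_k\hat\Delta)\big)>0,$$
by the second property. Thus $F$ is strictly convex in $Y$ on $\operatorname{conv}\mathcal Y$.

Every minimizer over $\mathcal Y$ is interior, hence stationary, hence unique. By the implicit function theorem, $V(\theta,\lambda)=\min_{\mathcal Y}F$ is smooth in the interior of $\Theta\times\mathcal I_j$.

The trap gives an interior maximizer of $V$, and therefore a critical point of $F$. The Hessian of $V$ there is the Schur complement of the positive definite $Y$-block of the Hessian of $F$. It is negative semi-definite and nonsingular, so it is negative definite. Since $(\theta,\lambda)$ has $n$ components, the critical point has index $n$.

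The boxes $\Theta\times\mathcal I_j$ are disjoint, so these $(2m)^d$ critical points are distinct. Proposition 2 completes the proof. ∎

### D. Two Time Steps

We use a standard perturbation fact. Suppose a smooth function $F^0$ has a manifold of critical points, with nondegenerate normal Hessian of index $i_0$. Suppose the restriction of a smooth $F^1$ to this manifold has a nondegenerate critical point of index $i_1$. Then, for small $\varepsilon>0$, the function $F^0+\varepsilon F^1+O(\varepsilon^{3/2})$ has a nearby nondegenerate critical point of index $i_0+i_1$. Here the remainder is bounded together with its derivatives. This follows by eliminating the normal coordinates with the implicit function theorem.

*Proof of Theorem 3.* Let $n=2r$, $\Omega=\operatorname{diag}(\tau,\tau^2,\dots,\tau^r)$, and $U=[\,I_r\ \ I_r]^{\mathsf T}$. Consider
$$F_\varepsilon(P)=\operatorname{tr}\big(\operatorname{diag}(\varepsilon^2I,\Omega^3)P^{-1}\big)+\operatorname{tr}\big(\operatorname{diag}(I,\Omega)P\big)+\|U^{\mathsf T}PU-\Omega\|_{\mathrm F}^2.$$
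Introduce coordinates $X,Y\in\mathbb S^r$ and $Z\in\mathbb R^{r\times r}$ by
$$P_{22}=\Omega+\varepsilon Y,\qquad P_{21}=\varepsilon^{3/2}P_{22}Z,\qquad P_{11}=\varepsilon X+\varepsilon^3Z^{\mathsf T}P_{22}Z.$$
The diagonal blocks of $P^{-1}$ are $\varepsilon^{-1}X^{-1}$ and $P_{22}^{-1}+\varepsilon^2ZX^{-1}Z^{\mathsf T}$. Expanding gives
$$\frac{F_\varepsilon-2\operatorname{tr}\Omega^2}{\varepsilon}=F^0+\varepsilon F^1+O(\varepsilon^{3/2}),$$
where $F^0=\operatorname{tr}X+\operatorname{tr}X^{-1}$ and
$$F^1=\operatorname{tr}(\Omega Y\Omega^{-1}Y)+\|X+Y\|_{\mathrm F}^2+\operatorname{tr}(\Omega^3ZX^{-1}Z^{\mathsf T}).$$

The set on which $X=I-2xx^{\mathsf T}$ with $|x|=1$, and $Y,Z$ are arbitrary, is a critical manifold of $F^0$. The Hessian in $X$ is $2\operatorname{tr}(X\Delta^2)$. Diagonalizing $X$ shows that its kernel is the tangent space of the set of reflections, and that its index is one.

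On this manifold, $F^1$ is a nondegenerate quadratic of index $r$ in $Z$ and is strictly convex in $Y$. Eliminating $Y$ and $Z$ at their stationary values leaves
$$\sum_{i,j}\frac{\gamma_{ij}}{1+\gamma_{ij}}X_{ij}^2,\qquad \gamma_{ij}=\frac{\tau^{i-j}+\tau^{j-i}}2.$$
As $\tau\to\infty$, this converges with all derivatives to
$$\|X\|_{\mathrm F}^2-\frac12\sum_iX_{ii}^2=\frac r2+2-2\sum_ix_i^4.$$
The limit has a nondegenerate maximum wherever all $x_i=\pm r^{-1/2}$. These vectors give $2^{r-1}$ distinct matrices $X$.

Fix $\tau$ large and then $\varepsilon$ small. The perturbation fact yields $2^{r-1}$ nondegenerate critical points of $F_\varepsilon$, each of index $1+r+(r-1)=n$. At each one, $P$ is congruent to $\operatorname{diag}(\varepsilon X,P_{22})$, so it has index one.

The last term of $F_\varepsilon$ is $\operatorname{tr}(MPMP)$ plus an affine function, where $M=UU^{\mathsf T}$. The critical points persist when $M$ is replaced by a nearby positive definite matrix. For this matrix, as $t\to\infty$,
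$$\operatorname{tr}\big(t^3M^{-1}(P+tM^{-1})^{-1}\big)=nt^2-t\operatorname{tr}(MP)+\operatorname{tr}(MPMP)+O(1/t),$$
locally with all derivatives. For large $t$, the critical points therefore persist for a function of the form (11) with
$$E_0=0,\qquad C_0=\operatorname{diag}(\varepsilon^2I,\Omega^3),\qquad E_1=tM^{-1},\qquad C_1=t^3M^{-1}.$$
Proposition 2 applies with $N=2$. ∎

## V. Numerical Example

Spurious minimizers also occur for simple time-invariant data. Take $n=1$, $N=2$, $A_k=B_k=D_k=R_k=1$, $Q_k=0$, $\bar\Sigma_0=4$, and $\bar\Sigma_2=97$. With $s=4\Pi+3$, equation (10) becomes
$$\frac{16}{(s-1)^2}+\frac{16}{(s+1)^2}=96.$$
Its roots are $s=\pm\sqrt2$ and $s=\pm1/\sqrt3$. The corresponding closed loops are $\bar A_0=(s+1)/(2s-2)$ and $\bar A_1=4/(s+1)$.

| $s$ | $\bar A_0$ | $\bar A_1$ | $J$ | Type |
|---|---|---|---|---|
| $\sqrt2$ | $2.914$ | $1.657$ | $29.75$ | global minimum |
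| $1/\sqrt3$ | $-1.866$ | $2.536$ | $68.07$ | spurious minimum |
| $-1/\sqrt3$ | $-0.134$ | $9.464$ | $81.93$ | local maximum |
| $-\sqrt2$ | $0.086$ | $-9.657$ | $120.25$ | spurious minimum |

The types can be checked on the two branches of the feasible curve, where
$$J=4(\bar A_0-1)^2+\Big(\sqrt{96}\mp\sqrt{4\bar A_0^2+1}\Big)^2.$$
Each spurious minimum reverses orientation at exactly one step, as Theorem 2 requires. The first lies on the same branch as the optimum, so spurious minima are not explained by disconnectedness of the feasible set alone.

## VI. Concluding Remarks

Under the assumptions that give a unique optimum and a lossless SDP, discrete-time covariance steering has $\Theta(N^{n(n+1)/2})$ strict local minimizers in the worst case, for each fixed $n$. A determinant identifies the spurious ones, and a single reflection improves each of them.

The examples for Theorems 1 and 3 use time-varying weights and noise on widely separated scales, and we have not estimated their basins of attraction. We leave open the order of growth for time-invariant data and the exact dependence on $n$ of the constants in Theorem 1.

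## Appendix A

This appendix establishes the regularity of the terminal constraint.

*Proof of Lemma 1.* Let $M\in\mathbb S^n$ be orthogonal to the range of $\mathcal D$. By (4),
$$B_k^{\mathsf T}\Phi_{\bar A}(N,k+1)^{\mathsf T}M\,\Phi_{\bar A}(N,k)\Sigma_k=0\qquad\text{for all }k.$$
Put $Z_i=\Phi_{\bar A}(N,i)W_i^{1/2}$ for $0\le i<N$. For $k\ge i$, the range of $\Phi_{\bar A}(k,i)W_i^{1/2}$ lies in that of $\Sigma_k$. Hence
$$B_k^{\mathsf T}\Phi_{\bar A}(N,k+1)^{\mathsf T}MZ_i=0,\qquad k\ge i.$$
Feedback does not change reachable subspaces. The ranges of $\Phi_{\bar A}(N,k+1)B_k$ for $k\ge i$ therefore span $\operatorname{range}G(N,i)$, and so $G(N,i)MZ_i=0$.

The range of $\Phi_{\bar A}(N,j)-\Phi_A(N,j)$ lies in $\operatorname{range}G(N,j)$. Together with Assumptions 2 and 3, this gives
$$\operatorname{range}Z_j\subseteq\operatorname{range}G(N,j)\subseteq\operatorname{range}G(N,i),\qquad j\ge i.$$
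Thus $Z_j^{\mathsf T}MZ_i=0$ for $j\ge i$, and by symmetry for all $i,j$. Feasibility gives $\sum_iZ_iZ_i^{\mathsf T}=\bar\Sigma_N-W_N\succ0$. Therefore $M=0$. ∎

## Appendix B

This appendix proves the lemma that raises the dimension.

*Proof of Lemma 2.* Let $f$, $b_i$, and $\Psi$ be as in $\mathsf H(r)$, and let $\operatorname{tr}(\Gamma Y)$ be the linear part of $f$.

*Step 1: multiplying the traps.* Choose $\rho$ so that all boxes $\mathcal A$ lie in $(-\rho,\rho)^r$. Define
$$\alpha(s)=-\rho+2\rho\sum_{l=1}^m\frac{\omega^2}{\omega^2+(s-l)^2}.$$
For $1\le l\le m$, we have $\alpha(l)\ge\rho$, while $\alpha(l\pm\frac12)\to-\rho$ as $\omega\to0$. Fix $\omega>0$ so small that $\alpha$ crosses every side of every box on each of the $2m$ intervals $(j/2,(j+1)/2)$, $1\le j\le2m$.

For each side, each of these intervals contains a closed subinterval that $\alpha$ maps onto that side, with endpoints going to endpoints. Taking products gives $(2m)^r$ disjoint boxes $\Theta$ for each $\mathcal A$. The map $\theta\mapsto(\alpha(\theta_i))_i$ sends $\Theta$ onto $\mathcal A$ and $\partial\Theta$ into $\partial\mathcal A$. Consequently,
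$$\Psi^0(\theta,Y)=f(Y)+\sum_{i=1}^r\big(b_i(\alpha(\theta_i))-\alpha(\theta_i)Y_{ii}\big)$$
has $(2m)^{d_r+r}$ traps $(\Theta,\mathcal Y)$, with pairwise disjoint $\Theta$.

By (T1), it suffices to make the limit $\Psi^+$ in (16) arbitrarily close to $\Psi^0$ plus a constant, on the compact union of these traps. By (15), a term of $f^+$ with weight $C$ and pole $E$ contributes
$$\operatorname{tr}\big(C_\theta(Y+E_\theta)^{-1}\big) \tag{22}$$
to that limit. We approximate the summands of $\Psi^0$ one at a time.

*Step 2: the terms independent of $\theta$.* These are $f(Y)+\rho\operatorname{tr}Y$. Choose $\kappa>0$ with $W=(\kappa-\rho)I-\Gamma\succeq0$. Their linear part is then $\kappa\operatorname{tr}Y-\operatorname{tr}(WY)$. As $t\to\infty$,
$$\operatorname{tr}\big(t^2W(Y+tI)^{-1}\big)-t\operatorname{tr}W\to-\operatorname{tr}(WY).$$
Thus one more term accounts for $-\operatorname{tr}(WY)$, and its pole $tI$ dominates the poles of $f$ for large $t$.

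Extend this weight and pole, and those of $f$, by a zero last row and column. Their contributions (22) are the original terms in $Y$. Take the linear part of $f^+$ to be
$$\kappa\operatorname{tr}\hat P=\kappa\operatorname{tr}Y+\kappa\mu|\theta|^2.$$

*Step 3: two elementary terms.* Fix $i\le r$ and $u\in\mathbb R$, and put $q(s)=\omega^2+(s-u)^2$. Let $M\in\mathbb S^{r+1}_{++}$ be the matrix of the form
$$z\mapsto\omega^2z_i^2+(z_{r+1}+uz_i)^2+\tau\sum_{j\le r,\ j\ne i}z_j^2,\qquad \tau>0.$$
Then $(M_\theta)_{ii}=q(\theta_i)$. As $\tau\to\infty$, we have $M_\theta^{-1}\to\mathbf e_i\mathbf e_i^{\mathsf T}/q(\theta_i)$, uniformly on compact sets.

Use the pole $E=tM$. For the weight $C=\gamma t^2M$ with $\gamma>0$, expression (22) equals
$$\gamma rt-\gamma\operatorname{tr}(M_\theta^{-1}Y)+O(1/t).$$
For the weight $C=tC'$ with $C'\succeq0$, it equals
$$\operatorname{tr}(C'_\theta M_\theta^{-1})+O(1/t).$$
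Moreover,
$$(C'_\theta)_{ii}=C'_{ii}-2C'_{i,r+1}\theta_i+C'_{r+1,r+1}\theta_i^2$$
can be any nonnegative polynomial of degree at most two. Any affine function becomes such a polynomial after a large multiple of $q$ is added.

Choosing first $\tau$ and then $t$ large, a single term therefore approximates, up to a constant, either of
$$-\frac{\gamma Y_{ii}}{q(\theta_i)}\quad(\gamma>0),\qquad\qquad \frac{\beta_0+\beta_1\theta_i}{q(\theta_i)}\quad(\beta_0,\beta_1\in\mathbb R). \tag{23}$$
Since $M\succ0$, we can also take $t$ so large that $tM$ dominates every pole chosen earlier. The ordering of the poles is thus preserved.

*Step 4: counting the terms.* The remaining part of $-\alpha(\theta_i)Y_{ii}$ is a sum of $m$ functions of the first kind in (23).

The real rational function $b_i\circ\alpha$ is bounded at infinity. Its only poles are $l\pm\mathrm i\omega$, of order at most three. Hence
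$$b_i(\alpha(s))=\text{const}+\operatorname{Re}\sum_{l=1}^m\sum_{j=1}^3\frac{\beta_{lj}}{(s-l-\mathrm i\omega)^j}$$
for some complex $\beta_{lj}$. Approximate the second and third powers by difference quotients of $(s-u-\mathrm i\omega)^{-1}$ at $u=l,\ l+\varepsilon,\ l+2\varepsilon$. As $\varepsilon\to0$, this approximates $b_i\circ\alpha$ uniformly by a constant plus $3m$ functions of the second kind in (23).

Each $i$ thus needs at most $4m$ terms. The length of $f^+$ is at most $\ell_r+1+4mr$, as required. ∎

## Appendix C

This appendix proves the scalar lemma by a standard moment-cone argument; see [20] for the general theory.

*Proof of Lemma 3.* For $t,y>0$, let $\varphi_t(y)=t^{-2}-(y+t)^{-2}$. The substitution $t=ys$ shows that
$$\int_0^\infty\varphi_t(y)\,t^{3/2}\,dt=c\sqrt y \tag{24}$$
for a constant $0<c<\infty$.

Choose $\mu_1<\dots<\mu_{4m}$ in the interior of $\mathcal I$, and put $y_j=\mu_j+\zeta_*$. Let $\mathcal C\subset\mathbb R^{4m}$ be the convex cone generated by the vectors $(\varphi_t(y_j))_j$, $t>0$. These vectors span $\mathbb R^{4m}$, because the functions $t\mapsto\varphi_t(y_j)$ have the distinct poles $-y_j$.

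The vector $(\sqrt{y_j})_j$ is interior to $\mathcal C$. Otherwise, some nonzero linear functional would be nonnegative on $\mathcal C$ and nonpositive at this vector. By (24), it would vanish on every generator, which is impossible.

Hence $\mathcal C$ contains $\big(\sqrt{y_j}+(-1)^{j+1}\varepsilon\big)_j$ for some $0<\varepsilon<\sqrt{y_1}$. By Carathéodory's theorem for cones, this vector is a combination of $4m$ generators, with parameters $t_i>0$ and coefficients $c_i\ge0$. Define $h$ by $\zeta_i=\zeta_*+t_i$ and $\sigma=\sum_ic_it_i^{-2}$. Then $h''>0$ on $\mathcal I$, and
$$a_j:=h'(\mu_j)=\sqrt{y_j}+(-1)^{j+1}\varepsilon.$$
In particular, $a_1<\dots<a_{4m}$.

Take $b(a)=a^3/3-\zeta_*a$. For $a\in[a_1,a_{4m}]$, the function $\psi(a,\mu)=h(\mu)-a\mu+b(a)$ has a unique minimizer $\mu(a)$ over $\mathcal I$, and this minimizer is interior. The minimum value $V$ satisfies
$$V'(a)=a^2-\zeta_*-\mu(a),\qquad\text{so}\qquad V'(a_j)=a_j^2-y_j.$$
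This is positive for odd $j$ and negative for even $j$. Thus the $2m$ pairs $([a_{2j-1},a_{2j}],\mathcal I)$ are traps, with positive margins by compactness.

Finally, replace $\psi(a,\mu)$ by $\Lambda\psi(a/\Lambda,\mu)$ with $\Lambda>0$. This preserves its form, dilates the intervals, and multiplies all margins by $\Lambda$. A large $\Lambda$ gives margin $\delta$. ∎
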